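# The Price of Covariate Shift Robustness for PAC Prediction Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

A prediction set that is protected against an unknown covariate shift may be needlessly large when no shift occurs. We determine the least possible over-coverage in that case, in the binned and Lipschitz models of Park et al. (2022). With $K$ bins, $m$ labeled source examples and $n\ge m$ unlabeled target examples, our upper and lower bounds match up to universal constants in all parameters. At a fixed error level and confidence, calibrating against intervals for the importance weights costs at least order $\sqrt{K/m}$. In contrast, the optimal price is of order $m^{-1/2}$, as if no protection were required, exactly when $K=O(\min\{m,n^{2/3}\})$. The algorithm that attains it needs no bound on the weights. For Lipschitz densities in dimension $d\ge2$ and $n=m$, the optimal price is of order $m^{-2(d+2)/((d+1)(d+4))}$.

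## 1 Introduction

A user who guards against covariate shift rarely knows whether one has occurred, so it matters what the protection costs when it is not needed. Park et al. (2022) construct probably approximately correct (PAC) prediction sets that remain valid when the importance weights (IWs) are estimated. Their algorithm, PS-W, splits the covariate space into $K$ bins, builds a confidence interval for the IW in each bin, and calibrates against the worst weights in these intervals.

The first row of their Table 1 shows the cost. There, source and target coincide, and the allowed error is $0.1$. Ordinary PAC calibration has error $0.094$ and average set size $10.5$, while PS-W has error $0.070$ and size $17.0$. They leave optimality of the set size open.

We call this over-coverage the *price of robustness*, and ask how much of it is unavoidable. For $n=m$, bin-constant densities, and a fixed error level and confidence, the answer is as follows.

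| Number of bins | Order of the optimal price |
|---|---|
| $K\le m^{2/3}$ | $m^{-1/2}$ |
| $m^{2/3}\le K\le m$ | $K^{3/4}/m$ |
| $m\le K\le m^{3/2}$ | $K^{1/2}/m^{3/4}$ |
| $K\ge m^{3/2}$ | $1$ |

By comparison, we show that the robust rule behind PS-W pays at least $\sqrt{K/m}$, however its intervals are built. This is already a constant at $K=m$. We also find the optimal price for Lipschitz densities. Both models are handled by one algorithm and one lower bound construction.

**Related work.** For known IWs, Pournaderi (2026) proves upper and lower bounds of order $m^{-1/2}$ on PAC over-coverage, and also gives guarantees for estimated and interval-valued weights. Wang & Goel (2026) analyze learned, clipped weights. Qiu et al. (2023) show that finite-sample PAC sets are uninformative under unrestricted unknown shift, and turn to asymptotic guarantees. To our knowledge, the price of finite-sample validity at unshifted instances has not been determined before.

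The closest worst-case results concern treatment effects with a $K$-valued confounder. Zeng et al. (2024) prove the lower bound $m^{-1/2}+K/(m\log m)$ on the estimation error, and Tan & Syrgkanis (2026) report a matching estimator. That rate is parametric only up to $K\approx\sqrt m\log m$, and vanishes only for $K=o(m\log m)$. Our bound on the target error is valid under every binned shift, yet it passes both thresholds when no shift occurs.

Our problem is also related to testing whether two discrete distributions are equal. The optimal $\ell_1$ testing radius is $K^{1/4}m^{-1/2}+K^{1/2}m^{-1/2}n^{-1/4}$ (Chan et al., 2014; Bhattacharya & Valiant, 2015; Diakonikolas & Kane, 2016). Our rate agrees with this radius for $K\ge n$. For smaller $K$ it can be polynomially smaller, so certifying that the covariate distributions are close is not optimal.

We borrow several ideas:

- Hiding light bins among heavier ones comes from closeness testing (Batu et al., 2013; Diakonikolas & Kane, 2016).
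- Estimating unseen mass from singletons is due to Good (1953).
- Second-order bias corrections, and the exponent $2/(d+2)$ in Theorem 2, come from the work of Robins et al. (2008, 2009).
- Our empirical variance penalty uses an inequality of the kind in Fan et al. (2015).

## 2 Background on PAC Prediction Sets Under Covariate Shift

### 2.1 PAC Prediction Sets

**Inputs.** An *instance* consists of a source $P$ and a target $Q$ on $\mathcal X\times\mathcal Y$. They have covariate densities $p$ and $q$, and share the law of $y$ given $x$. The IW is $w^*=q/p$. We observe $m$ labeled examples from $P$ and $n$ unlabeled examples from $Q$, all independent.

**Prediction sets.** A fixed score $f\ge0$ defines the nested sets $C_\tau(x)=\{y: f(x,y)\ge\tau\}$. The error $L_Q(C_\tau)=Q[y\notin C_\tau(x)]$ is nondecreasing and left-continuous in $\tau$, and vanishes at $\tau=0$. An *algorithm* is any possibly randomized map from the data to a threshold $\hat\tau$. It is *PAC on a class* $\mathcal M$ if
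$$\mathbb P[L_Q(C_{\hat\tau})\le\varepsilon]\ge1-\delta\qquad\text{for every instance in }\mathcal M.$$

Throughout, $n\ge m$, $\varepsilon\le1/2$, $\delta\le1/20$, and $\ell:=\log(1/\delta)$. The letters $c,C$ denote positive constants, which are universal unless stated otherwise.

### 2.2 Importance Weight Intervals

Fix a partition $B_1,\dots,B_K$ of $\mathcal X$, with source masses $p_j$ and target masses $q_j$. Let $\mathcal A(K,E,b)$ be the class of instances with $w^*\le b$ that satisfy Assumption 1 of Park et al. (2022):
$$\int_{B_j}|p(x)-p(x')|\,dx'\le E,\qquad \int_{B_j}|q(x)-q(x')|\,dx'\le E\qquad(j\in[K],\ x\in B_j).$$
Their example is Lipschitz densities. Let $\mathcal L(d,\Lambda,b)$ be the class of instances on $[0,1]^d$ with $w^*\le b$ whose densities are $\Lambda$-Lipschitz in the sup norm. Cubes of side $h$ give $\mathcal L(d,\Lambda,b)\subseteq\mathcal A(h^{-d},\Lambda h^{d+1},b)$.

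Their *robust rule* (their Theorem 3) starts from a box $\mathcal W=\prod_{i=1}^m[\underline w_i,\overline w_i]$, computed from the covariates, that contains $(w^*(x_i))_{i\le m}$ with probability at least $1-\delta_w$. It draws independent uniform variables $V_i\in[0,1]$, and a vector $w$ accepts example $i$ if $V_i\le w_i/b$. The rule returns the largest $\tau$ such that, for every $w\in\mathcal W$, the level-$\delta_C$ Clopper–Pearson upper bound on the error of the accepted sample is at most $\varepsilon$.

## 3 The Price of Robustness

### 3.1 Problem Formulation

**Problem.** Call an instance *null* if $P=Q$ and the score $f(x,y)$ has a continuous distribution. The *price* of an algorithm on $\mathcal M$ is the infimum of all $\Delta\ge0$ such that
$$\mathbb P[L_Q(C_{\hat\tau})\ge\varepsilon-\Delta]\ge1/2\qquad\text{for every null instance in }\mathcal M.$$
Let $\Delta^*(\mathcal M)\le\varepsilon$ be the infimum of the price over algorithms that are PAC on all of $\mathcal M$. Since the sets are nested, an error closer to $\varepsilon$ means smaller sets for every monotone measure of size.

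**A larger class.** Our algorithm only needs the IW to be nearly constant on bins. Let $\mathcal B(K,\eta)$ be the class of instances with
$$\frac12\sum_{j:\,p_j>0}\int_{B_j}\Big|q-\frac{q_j}{p_j}\,p\Big|\le\eta .$$
This class puts no bound on the weights, and even allows $p_j=0<q_j$. In $\mathcal A(K,E,b)$, each density is within $E$ of its bin average in $L_1(B_j)$, and $q_j\le bp_j$. Hence
$$\mathcal A(K,E,b)\subseteq\mathcal B\big(K,(1+b)KE/2\big).\tag{1}$$

Our upper bounds hold for every score, label space and partition. Our lower bounds use $\mathcal Y=[0,1]$ and $f(x,y)=y$. In the binned model, they use $K$ equal intervals of $\mathcal X=[0,1]$.

### 3.2 The Optimal Price

Our main result settles the binned model (see Appendix A.4 for the proof).

**Theorem 1.** *Let $K\ge2$ and*
$$R:=\sqrt{\frac{\varepsilon\ell}{m}}+\frac{\sqrt{K\ell}}{m}+\frac{\sqrt K\,(\ell\min\{K,n\})^{1/4}}{\sqrt{mn}} .$$
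*Then, for all $E,\eta\ge0$,*
$$\Delta^*(\mathcal A(K,E,2))\ge c\min\{\varepsilon,R+KE\},\qquad \Delta^*(\mathcal B(K,\eta))\le C\min\{\varepsilon,R+\eta\}.$$
*By (1), both bounds are tight up to universal constants.*

The first term of $R$ is the cost of PAC calibration without any shift. For fixed $\varepsilon,\delta$ and $E=\eta=0$, the theorem has three consequences:

- The price has order $m^{-1/2}$ if and only if $K=O(\min\{m,n^{2/3}\})$.
- The price vanishes if and only if $K=o(\min\{m^2,m\sqrt n\})$.
- Knowing that $w^*\le2$ changes the price by at most a constant factor.

Lipschitz densities also link neighboring bins, and this gives a different rate (see Appendix A.5).

**Theorem 2.** *Let $\Lambda\ge8$ and $b\ge2$. Up to constants depending on $d,\Lambda,b,\varepsilon,\delta$,*
$$\Delta^*(\mathcal L(d,\Lambda,b))\asymp m^{-1/2}+m^{-\frac2{d+2}}+\big(m\,n^{\frac1{d+1}}\big)^{-\frac2{d+4}}.$$

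For $n=m$ and $d=1,2,3,4$, the exponents are $1/2,\ 4/9,\ 5/14,\ 3/10$. For comparison, the interval width $\sqrt{K/m}$ and the binning term $KE\asymp K^{-1/d}$ balance at exponent $1/(d+2)$. The next result shows that the robust rule must pay for this width (see Appendix A.6).

**Theorem 3.** *Let $b\ge2$, $\delta_w\le1/100$, $\delta_C<1/2$ and $Cb/\varepsilon\le K\le m$. For any box $\mathcal W$ with coverage $1-\delta_w$ on $\mathcal A(K,0,2)$, the robust rule has price at least $c\,\varepsilon\sqrt{K/m}$ on that class.*

### 3.3 Refund Strategy

Our algorithm first counts a target example as an error whenever its bin has no source example. It then refunds part of this charge. The refund is exactly right on average when there is no shift, and nearly conservative under every shift.

**Counts.** Fix $r\in[1,n/m]$. We use $\mathrm{Poi}(m/2)$ source examples and $\mathrm{Poi}(rm/2)$ target examples. The source and target counts in bin $j$ are then independent, with
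$$M_j\sim\mathrm{Poi}(\lambda_j),\qquad N_j\sim\mathrm{Poi}(r\nu_j),\qquad\text{where }\lambda_j=mp_j/2,\quad \nu_j=mq_j/2 .$$
Let $\mu_j(\tau)$ be the error of $C_\tau$ under $P$ given $x\in B_j$, with $\mu_j=1$ if $p_j=0$. On $\mathcal B(K,\eta)$,
$$L_Q(C_\tau)\le\frac2m\,\theta(\tau)+\eta,\qquad\text{where }\theta(\tau):=\sum_j\nu_j\mu_j(\tau).\tag{2}$$

Let $G_j(\tau)$ count the source examples in bin $j$ that $C_\tau$ covers. Set $\hat\mu_j=1-G_j/M_j$ if $M_j>0$, and $\hat\mu_j=1$ otherwise. With $\hat\nu_j=N_j/r$, the estimate $\hat\theta(\tau)=\sum_j\hat\nu_j\hat\mu_j(\tau)$ has bias $\sum_j(1-\mu_j)\nu_je^{-\lambda_j}$.

**Refund.** Write $I_j^{s,u}=\mathbb 1(M_j=s,N_j=u)$. Given parameters $\omega_j\ge0$ and $\gamma_j>0$, define
$$
\begin{aligned}
a_j&=-\mathbb 1(M_j=1)\big(1+\mathbb 1(N_j>0)\big)+\frac{r\,\mathbb 1(M_j=2)}{N_j+1}+\omega_j\Big(I_j^{2,0}-\frac{I_j^{1,1}}r\Big),\\
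D_j&=2\Big(I_j^{2,0}-\frac{I_j^{1,1}}{r}+\frac{I_j^{0,2}}{r^2}\Big),\\
Z_j(\tau)&=a_jG_j(\tau)+\gamma_jD_j .
\end{aligned}
$$
The statistic $D_j$ uses collisions to measure the squared shift in sparse bins. The parameter $\omega_j$ is an optional guess of $1/\nu_j$, needed only for Theorem 2. The key property is the following (see Appendix A.1).

**Lemma 1.** *Let $\nu_j'=\min\{\nu_j,2\lambda_j+1\}$. For every instance and every $\tau$,*
$$-\mathbb E Z_j\le(1-\mu_j)\nu_j'e^{-\lambda_j}+\frac{(1-\omega_j\nu_j)^2}{4\gamma_j}.$$
*If $\nu_j=\lambda_j$, then $-\mathbb EZ_j=(1-\mu_j)\lambda_je^{-\lambda_j}$.*

**Upper confidence bound.** Let $\Gamma=r+\max_j(\omega_j+\gamma_j)$. Given $\beta\ge0$ and $0<t\le1/(4\Gamma)$, set
$$
\begin{aligned}
W&=\sum_{j:M_j>0}\frac{(\hat\nu_j-M_j)^2}{M_j},\\
\hat V(\tau)&=3\hat\theta(\tau)+W+\sum_j\big(2|a_j|+\gamma_j|D_j|\big)^2+2\min\{K,m\},\\
U(\tau)&=\frac2m\Big[\hat\theta(\tau)+\sum_jZ_j(\tau)+t\hat V(\tau)+\beta+\frac{10\ell}t\Big].
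\end{aligned}
$$

> **Algorithm 1 (PS-G).**
> 1. Draw $m'\sim\mathrm{Poi}(m/2)$ and $n'\sim\mathrm{Poi}(rm/2)$. If $m'>m$ or $n'>n$, return $0$.
> 2. Compute $U$ from the first $m'$ source and $n'$ target examples.
> 3. Return $\hat\tau=\sup\{\tau\ge0: U(\tau')+\eta\le\varepsilon\text{ for all }\tau'\in(0,\tau]\}$.

The function $U$ changes only at observed scores, so one sort suffices to compute $\hat\tau$. We have the following guarantee (see Appendix A.2).

**Theorem 4.** *(a) If the instance is in $\mathcal B(K,\eta)$ and $\sum_j(1-\omega_j\nu_j)^2/(4\gamma_j)\le\beta$, then $\mathbb P[L_Q(C_{\hat\tau})>\varepsilon]\le\delta/5$.*

*(b) On a null instance, with probability at least $0.9-4/m$,*
$$L_Q(C_{\hat\tau})\ge\varepsilon-\eta-\frac Cm\Big(t\mathcal V+\beta+\frac\ell t\Big),$$
*where $\mathcal V:=\varepsilon m+\min\{K,rm\}+\sum_j(\omega_j+\gamma_j)^2\lambda_j^2e^{-r\lambda_j}$.*

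The maximum of two PAC thresholds is PAC, with the failure probabilities added. Thus PS-G can be run alongside the robust rule, each at level $\delta/2$. On $\mathcal A(K,E,2)$, the combination has the optimal price, and its sets are never larger than those of the robust rule at that level.

### 3.4 Masked Shifts

Our lower bounds spread a shift over many light cells, where only collisions between examples can reveal it. Randomly placed *masks* create further collisions that hide the evidence.

**Instances.** Let $p,q,\alpha\ge0$ satisfy $\alpha\le p$ and $\int p=\int q$. To obtain an instance, normalize $p$ and $q$. Given $x$, draw $y$ uniformly from $[0,1/2)$ with probability $\alpha(x)/p(x)$, and uniformly from $[1/2,1]$ otherwise. Then $L_Q(C_{1/2})=\int(q\alpha/p)\big/\int q$.

**Construction.** Take a probability density $\rho$ and $I$ disjoint *blocks* on which $\rho$ vanishes. Block $i$ carries:

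- nonnegative bumps $\psi_{ik}^{\pm}$, $k\in[J]$, with disjoint supports and integral $\pi$ each;
- a mask $g_i\ge0$ with integral $\sigma\le1/n$.

Let $\psi$ be the sum of all bumps, and let $\Theta=2IJ\pi$ be its integral. Draw independent variables $\chi_i\sim\mathrm{Bernoulli}(\phi)$ and uniform signs $s_{ik}$. With $\varepsilon_0=\varepsilon-\Theta(1/2-\varepsilon)-\Theta/48$, put
$$q=\rho+\psi+\sum_i\chi_ig_i,\qquad \alpha=\varepsilon_0\rho+\frac\psi2+\varepsilon\sum_i\chi_ig_i .$$
The null instance has $p=q$. The shifted instance has
$$p=q+\frac12\sum_{i,k}(1-\chi_i)s_{ik}(\psi_{ik}^+-\psi_{ik}^-),$$
so that $w^*\le2$. Finally, let
$$v=\max_{i,k,\pm}\ m\int\frac{(\psi_{ik}^\pm)^2}{\psi_{ik}^\pm+g_i}.$$

**Lemma 2.** *There is a universal $c_0>0$ with the following property. Suppose that $m\ge12$, $I\ge8\ell$, $0<\phi\le1/2$, $\phi I\sigma\le1$, $\Theta\le\varepsilon$, and*
$$IJv^2\le c_0\phi\ell.\tag{3}$$
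*If $\mathcal M$ contains all the instances above, then $\Delta^*(\mathcal M)\ge\Theta/576$.*

See Appendix A.3 for the proof.

## 4 Conclusion

We determined how much a PAC threshold rule must over-cover in the absence of shift in order to remain valid under binned or Lipschitz shifts. Robustness can be polynomially cheaper than IW intervals suggest, but it has an unavoidable cost once $K$ exceeds order $\min\{m,n^{2/3}\}$. Our constants are not optimized, and we make no empirical claim for small $K$. The case $n<m$, and the optimal over-coverage under small nonzero shifts, remain open.

## References

- Batu, Fortnow, Rubinfeld, Smith, White. Testing closeness of discrete distributions. *JACM*, 2013.
- Bhattacharya, Valiant. Testing closeness with unequal sized samples. *NeurIPS*, 2015.
- Chan, Diakonikolas, Valiant, Valiant. Optimal algorithms for testing closeness of discrete distributions. *SODA*, 2014.
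- Diakonikolas, Kane. A new approach for testing properties of discrete distributions. *FOCS*, 2016.
- Fan, Grama, Liu. Exponential inequalities for martingales with applications. *Electron. J. Probab.*, 2015.
- Good. The population frequencies of species and the estimation of population parameters. *Biometrika*, 1953.
- Park, Dobriban, Lee, Bastani. PAC prediction sets under covariate shift. *ICLR*, 2022. arXiv:2106.09848.
- Pournaderi. Sharp training-conditional coverage for conformal prediction under covariate shift. arXiv:2609.33456, 2026.
- Qiu, Dobriban, Tchetgen Tchetgen. Prediction sets adaptive to unknown covariate shift. *JRSS-B*, 2023.
- Robins, Li, Tchetgen Tchetgen, van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections*, 2008.
- Robins, Tchetgen Tchetgen, Li, van der Vaart. Semiparametric minimax rates. *Electron. J. Stat.*, 2009.
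- Tan, Syrgkanis. CausalSmith: A formally grounded, self-improving agentic framework for automated research in causal inference. arXiv:2607.22511, 2026.
- Wang, Goel. Weight clipping for robust conformal inference under unbounded covariate shifts. arXiv:2605.02072, 2026.
- Zeng, Balakrishnan, Han, Kennedy. Causal inference with high-dimensional discrete covariates. arXiv:2405.00118, 2024.

## A Proofs

We use the elementary inequalities
$$e^{-z-z^2}\le1-z\quad(z\le1/2),\qquad e^{-z}\le1-z+z^2/2\quad(z\ge0).\tag{4}$$
Also, if $N$ is binomial or Poisson with mean $a$, then
$$\mathbb E\frac1{N+1}\le\min\Big\{1,\frac1a\Big\},\qquad \mathbb E\frac1{(N+1)^2}\le\min\Big\{1,\frac2{a^2}\Big\},\qquad\mathbb E\frac{(N-a)^2}{N+1}\le2.\tag{5}$$
The first two follow by shifting the summation index, using $(N+1)^{-2}\le2/((N+1)(N+2))$. The third follows from the first, since its left side equals $(a+1)^2\,\mathbb E(N+1)^{-1}-(a+1)$.

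### A.1 Proof of Lemma 1

Drop the index $j$ and put $z=e^{-r\nu}$. We have $\mathbb E[G\,\mathbb 1(M=s)]=(1-\mu)\lambda^se^{-\lambda}$ for $s=1,2$. We also have $\mathbb E[r/(N+1)]=(1-z)/\nu$, read as $r$ if $\nu=0$. Therefore
$$
\begin{aligned}
-\mathbb E[aG]&=(1-\mu)e^{-\lambda}\Big[(1-z)\Big(2\lambda-\frac{\lambda^2}\nu\Big)+z\big(\lambda+\omega\lambda(\nu-\lambda)\big)\Big],\\
\mathbb ED&=e^{-\lambda}z(\nu-\lambda)^2 .
\end{aligned}
$$
Setting $\nu=\lambda$ gives the second claim.

In general, $2\lambda-\lambda^2/\nu\le\min\{\nu,2\lambda\}$, and
$$\lambda+\omega\lambda(\nu-\lambda)=\nu-(\nu-\lambda)(1-\omega\nu)-\omega(\nu-\lambda)^2\le\nu+\gamma(\nu-\lambda)^2+\frac{(1-\omega\nu)^2}{4\gamma}.$$
The term $\gamma(\nu-\lambda)^2$ contributes at most $\gamma\,\mathbb ED$ to $-\mathbb E[aG]$. Finally, $(1-z)\min\{\nu,2\lambda\}+z\nu\le\nu'$, because $z\nu\le1$. $\square$

### A.2 Proof of Theorem 4

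Extend both samples to infinite sequences, and analyze the algorithm without the early return in step 1. That return cannot violate the error constraint. By Chebyshev's inequality, it has probability at most $4/m$.

**Part (a).** Fix $\tau$. Let $\tilde\mu_j=\mu_j$ if $M_j>0$, and $\tilde\mu_j=1$ otherwise. With $Y_j=(1-\mu_j)\nu_j'\,\mathbb 1(M_j=0)$, we have
$$\theta\le\sum_j\nu_j\tilde\mu_j-\sum_jY_j.\tag{6}$$
We prove four bounds. Each uses independence across bins and Markov's inequality for an exponential moment, and fails with probability at most $e^{-2\ell}=\delta^2$. Note that $t\le1/4$.

*Target counts.* Condition on the source data. The first inequality in (4), with $z=t\tilde\mu_j/r$, and the Poisson moment generating function give $\mathbb E e^{-t(1+t)\hat\nu_j\tilde\mu_j}\le e^{-t\nu_j\tilde\mu_j}$. Hence
$$\sum_j\nu_j\tilde\mu_j\le(1+t)\sum_j\hat\nu_j\tilde\mu_j+2\ell/t.\tag{7}$$

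*Labels.* Condition on all counts. If $M_j>0$, then $M_j\hat\mu_j\sim\mathrm{Binom}(M_j,\mu_j)$, so the second inequality in (4) gives
$$\mathbb Ee^{-t\hat\nu_j\hat\mu_j}\le\exp\Big(-t\hat\nu_j\mu_j+\frac{t^2\hat\nu_j^2\mu_j}{2M_j}\Big).$$
Moreover, $\hat\nu_j^2\mu_j/M_j\le2\hat\nu_j\mu_j+(\hat\nu_j-M_j)^2/M_j$. Since $\hat\mu_j=\tilde\mu_j$ when $M_j=0$, we obtain
$$(1-t)\sum_j\hat\nu_j\tilde\mu_j\le\hat\theta+tW/2+2\ell/t.\tag{8}$$

*Empty bins.* We have $\mathbb EY_j^2\le\nu_j'^2e^{-\lambda_j}\le4\min\{1,\nu_j\}$. The second inequality in (4) gives
$$-\sum_jY_j\le-\sum_j\mathbb EY_j+2t\min\{K,m\}+2\ell/t.\tag{9}$$

*Refunds.* Since $tZ_j\le2t\Gamma\le1/2$, the first inequality in (4) gives $\mathbb Ee^{-tZ_j-t^2Z_j^2}\le e^{-t\mathbb EZ_j}$. Combining this with Lemma 1,
$$-\sum_j\mathbb EY_j\le\beta+\sum_j\mathbb EZ_j\le\beta+\sum_jZ_j+t\sum_jZ_j^2+2\ell/t.\tag{10}$$

Now $(1+t)/(1-t)\le1+3t\le2$ and $|Z_j|\le2|a_j|+\gamma_j|D_j|$. So (6)–(10) give $2\theta(\tau)/m\le U(\tau)$, except with probability $4\delta^2\le\delta/5$.

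Let $\tau^*=\sup\{\tau:L_Q(C_\tau)\le\varepsilon\}$. By left-continuity, a violation requires $\hat\tau>\tau^*$. For a fixed $\tau>\tau^*$, the event $\hat\tau>\tau$ implies $U(\tau)+\eta\le\varepsilon<L_Q(C_\tau)$. By (2), this has probability at most $\delta/5$. Letting $\tau\downarrow\tau^*$ proves (a).

**Part (b).** Now $\nu_j=\lambda_j$. Fix any $\tau_0$ with $L_Q(C_{\tau_0})\le\varepsilon$, and write $\mu_j=\mu_j(\tau_0)$. By Lemma 1,
$$\mathbb E\Big[\hat\theta(\tau_0)+\sum_jZ_j(\tau_0)\Big]=\frac m2L_Q(C_{\tau_0}).\tag{11}$$

*Moments.* By (5) and $1/M\le2/(M+1)$ for $M\ge1$, we have $\mathrm{Var}\,\hat\mu_j\le2\mu_j/\lambda_j+e^{-\lambda_j}$. Also $\mathbb E\hat\mu_j^2\le\mathbb E\hat\mu_j\le\mu_j+e^{-\lambda_j}$ and $\mathrm{Var}\,\hat\nu_j\le\lambda_j$. By independence,
$$\mathrm{Var}(\hat\nu_j\hat\mu_j)\le3\lambda_j\mu_j+(\lambda_j+\lambda_j^2)e^{-\lambda_j}.$$
Thus $\mathbb E\hat\theta(\tau_0)\le\mathcal V$ and $\mathrm{Var}\,\hat\theta(\tau_0)\le3\mathcal V$.

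Given $M_j>0$, the $j$th term of $W$ has conditional mean at most $((M_j-\lambda_j)^2+\lambda_j)/M_j$. Its mean is therefore at most $6$ by (5), and at most $2\lambda_j$ when $\lambda_j\le1$. Next, the definitions of $a_j,D_j$ and (5) give
$$\mathbb E\big(2|a_j|+\gamma_j|D_j|\big)^2\le C\big[\min\{1,r\lambda_j\}+(\omega_j+\gamma_j)^2\lambda_j^2e^{-r\lambda_j}\big].$$
Since $\sum_j\min\{1,r\lambda_j\}\le\min\{K,rm\}$, it follows that $\mathbb E\hat V(\tau_0)\le C\mathcal V$.

*Uniformity in $\tau$.* Because $a_j=0$ unless $M_j\in\{1,2\}$, the process $\sum_ja_jG_j(\tau)$ is a sum of two processes of the form $\sum_ja_j'\mathbb 1(F_j\ge\tau)$. In each, the pairs $(a_j',F_j)$ are independent and $|a_j'|\le|a_j|$. Symmetrize, sort the $F_j$, and apply Doob's $L^2$ inequality to the signed partial sums. The expected supremum of each centered process is then at most $4(\sum_j\mathbb Ea_j^2)^{1/2}$. Adding the terms $\gamma_jD_j$, which do not depend on $\tau$, gives
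$$\mathbb E\sup_\tau\Big|\sum_j\big(Z_j(\tau)-\mathbb EZ_j(\tau)\big)\Big|\le C\sqrt{\mathcal V}.$$

*Conclusion.* The functions $\hat\theta(\tau)$ and $\hat V(\tau)$ are nondecreasing in $\tau$. So is $\mathbb EZ_j(\tau)$, by Lemma 1. Using (11) and $\sqrt{\mathcal V}\le t\mathcal V+1/t$, we get
$$\mathbb E\Big[\sup_{\tau\le\tau_0}U(\tau)-L_Q(C_{\tau_0})\Big]_+\le\frac Cm\Big(t\mathcal V+\beta+\frac\ell t\Big)=:\Delta .$$
If $\eta+10\Delta\ge\varepsilon$, the claim is trivial. Otherwise, use continuity to choose $\tau_0$ with $L_Q(C_{\tau_0})=\varepsilon-\eta-10\Delta$. By Markov's inequality, $\hat\tau\ge\tau_0$ with probability at least $0.9$. $\square$

### A.3 Proof of Lemma 2

**Separation.** Since $\Theta\le\varepsilon$, we have $\varepsilon_0\in[0,\varepsilon]$. For every mask pattern,
$$\int\alpha-\varepsilon\int q=-\Theta/48 .$$
By Markov's inequality, $\int q\le12$ with probability at least $0.9$. In that case the null instance has $L_Q(C_{1/2})\le\varepsilon-\Theta/576$.

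In the shifted instance, $\alpha/p$ equals $1$ on one bump of each unmasked pair and $1/3$ on the other. So each such pair raises $\int q\alpha/p$ by $\pi/3$. By Hoeffding's inequality, at least $I/4$ blocks are unmasked, except with probability $e^{-I/8}\le\delta$. The total increase is then at least $\Theta/24$, and so $L_Q(C_{1/2})>\varepsilon$.

**Reduction to a test.** Suppose a PAC algorithm has price below $\Theta/576$. Observe a labeled source Poisson process with covariate intensity $2mp$, and a target Poisson process with intensity $2nq$. Let $\mathbb P_0$ and $\mathbb P_1$ be the laws of these data in the null and shifted cases, averaged over $\chi$ and $s$.

Let $A$ be the event that there are at least $m$ source and $n$ target points, and that the algorithm, run on random subsamples of these sizes, returns $\hat\tau>1/2$. Since $\int p=\int q\ge1$, there are too few points with probability at most $2e^{-m/4}\le0.1$. Therefore
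$$\mathbb P_0(A)\ge0.9\cdot0.9\cdot0.5>0.4,\qquad\mathbb P_1(A)\le2\delta.\tag{12}$$

**Divergence on one block.** The blocks are independent under both laws, and the laws agree outside the blocks. A label is informative only through $\mathbb 1(y<1/2)$. So the data in a block form a Poisson process on three copies of that block, holding the source errors, the other source points, and the target points.

Drop the index $i$, restrict $\psi$ to the block, and define
$$F=(m\psi,\ m\psi,\ 2n\psi),\qquad H=(2m\varepsilon g,\ 2m(1-\varepsilon)g,\ 2ng),\qquad\xi_k=(0,\ m(\psi_k^+-\psi_k^-),\ 0).$$
Write $\Pi_F$ for the Poisson law with intensity $F$. The two laws of the block are
$$\mathsf P_0=(1-\phi)\Pi_F+\phi\Pi_{F+H},\qquad\mathsf P_1=(1-\phi)\,\mathbb E_s\Pi_{F+\sum_ks_k\xi_k}+\phi\Pi_{F+H}.$$
Since $\mathsf P_1\ge\phi\Pi_{F+H}$, we have $\chi^2(\mathsf P_0\|\mathsf P_1)\le T/\phi$, where
$$T=\int\frac{\big(d\,\mathbb E_s\Pi_{F+\sum_k s_k\xi_k}-d\Pi_F\big)^2}{d\Pi_{F+H}} .$$

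Let $\langle u,u'\rangle=\int uu'/(F+H)$. The Poisson likelihood formula gives
$$\int\frac{d\Pi_{F+H+u}\,d\Pi_{F+H+u'}}{d\Pi_{F+H}}=e^{\langle u,u'\rangle}.$$
The $\xi_k$ are orthogonal. Put $v_k=\|\xi_k\|^2$, $u_k=\langle H,\xi_k\rangle$ and $\kappa=\prod_k\cosh u_k$. Expanding the square in $T$ and averaging over two independent sign vectors yields
$$T=e^{\|H\|^2}\Big[(\kappa-1)^2+\kappa^2\Big(\prod_k\big(\cosh v_k+\tanh^2u_k\,\sinh v_k\big)-1\Big)\Big].$$

Here $\|H\|^2\le\int H=2(m+n)\sigma\le4$. Also $v_k\le2v$, because $\varepsilon\le1/2$. Hence $S:=\sum_kv_k^2\le4Jv^2$, and $S\le1$ by (3) if $c_0\le1$.

Bessel's inequality gives $\sum_ku_k^2/v_k\le4$. Thus $u_k^2\le4v_k$ and $\sum_ku_k^2\le4\sqrt S$. It follows that $\kappa\le e^{2\sqrt S}$, and that the $k$th factor in the product is at most $1+6v_k^2$. Consequently $T\le CS\le C_1Jv^2$ for a universal $C_1$.

**Conclusion.** Take $c_0=\min\{1,1/(10C_1)\}$. Multiplying over blocks and using (3),
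$$1+\chi^2(\mathbb P_0\|\mathbb P_1)\le\exp(C_1IJv^2/\phi)\le\delta^{-1/10}.$$
By the Cauchy–Schwarz inequality and (12),
$$0.16<\mathbb P_0(A)^2\le\mathbb P_1(A)\,\delta^{-1/10}\le2\delta^{9/10}<0.14,$$
a contradiction. $\square$

### A.4 Proof of Theorem 1

**Upper bound.** If $R\ge\varepsilon$ or $m<20$, returning $\hat\tau=0$ suffices. Otherwise let $K'=\min\{K,n\}$ and $D=mR$. Then $\ell\le\varepsilon m$, and
$$D\ge\ell,\qquad D^2\ge\varepsilon m\ell,\qquad D^2\ge K\ell,\qquad D^4\ge(Km/n)^2K'\ell .$$
Run PS-G with
$$\omega_j=0,\qquad\gamma_j=\gamma:=\max\Big\{1,\frac KD\Big\},\qquad r=\min\Big\{\gamma,\frac nm\Big\},\qquad\beta=\frac K{4\gamma},\qquad t=\frac\ell{8D}.$$
Since $\Gamma\le2\gamma\le2D/\ell$, this $t$ is allowed. By Theorem 4(a), the algorithm is PAC on $\mathcal B(K,\eta)$.

The inequality $x^2e^{-x}\le\min\{1,x\}$ gives
$$\mathcal V\le\varepsilon m+K'+\gamma^2K'/r^2 .$$
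If $r=\gamma$, the last term equals $K'$. Otherwise $r=n/m$ and $\gamma=K/D$, so it equals $(Km/n)^2K'/D^2$. In both cases $\mathcal V\le3D^2/\ell$. Hence $t\mathcal V+\beta+\ell/t\le9D$, and Theorem 4(b) bounds the price by $\eta+CR$.

**Lower bound.** It suffices to treat each term separately.

*First term.* Let $\Delta=\min\{\varepsilon/2,\sqrt{\varepsilon\ell/(32m)}\}$, and take the two instances with $p=q=1$ and $\alpha=\varepsilon\mp\Delta$. The $\chi^2$ divergence of the first from the second is at most $16\Delta^2/\varepsilon$ per labeled example. Their unlabeled examples have the same law.

For a PAC algorithm with price below $\Delta$, the event $\hat\tau>1/2$ has probability at least $1/2$ in the first instance and at most $\delta$ in the second. Cauchy–Schwarz then gives $1/4\le\delta e^{16m\Delta^2/\varepsilon}\le\sqrt\delta$, which is false.

If $m<12$, this bound has order $\varepsilon$ and proves the theorem. So assume $m\ge12$.

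*Second and third terms.* If $K<20\ell$, both terms are at most $C\ell/m$. They are then covered by the first term, since $\min\{\varepsilon,\ell/m\}\le\sqrt{\varepsilon\ell/m}$.

Otherwise, let $\rho$ be uniform on one bin, and form $I=\lfloor(K-1)/2\rfloor\ge8\ell$ blocks of two bins each. Take $J=1$, with each bump uniform on its bin. We apply Lemma 2 twice, each time with the largest $\pi$ that satisfies (3) and $\Theta\le\varepsilon$. All the instances lie in $\mathcal A(K,0,2)$.

- Take $g_i=0$ and $\phi=1/2$. Then $v=m\pi$, so
$$\Theta\ge c\min\{\varepsilon,\sqrt{K\ell}/m\}.$$
- Take $g_i$ uniform on its block with $\sigma=1/n$, and $\phi=\min\{I,n\}/(2I)$. Then $v\le2mn\pi^2$, so (3) holds whenever $8I^2m^2n^2\pi^4\le c_0\ell\min\{I,n\}$. Hence
$$\Theta\ge c\min\Big\{\varepsilon,\ \frac{\sqrt K(\ell\min\{K,n\})^{1/4}}{\sqrt{mn}}\Big\}.$$

*The term $KE$.* Let $\rho$ be uniform on the first $\lfloor K/2\rfloor$ bins. Tile the rest of $[0,1]$ by $2I$ equal intervals, carrying uniform bumps of total mass $\Theta=\min\{\varepsilon,KE/2\}$. Take $J=1$, $g_i=0$ and $\phi=1/2$.

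On each bin, $q$ is constant and $p$ varies by at most $2\Theta$, so the instances lie in $\mathcal A(K,E,2)$. Finally, $Iv^2=m^2\Theta^2/(4I)$, so Lemma 2 applies once $I$ is large enough. $\square$

### A.5 Proof of Theorem 2

Here constants may depend on $d,\Lambda,b,\varepsilon,\delta$, and we may assume that $m$ is large. Write
$$h_1=m^{-2/(d+2)},\qquad h_2=\big(mn^{1/(d+1)}\big)^{-2/(d+4)}.$$

**Upper bound.** Round $\max\{h_1,h_2\}$ up to a power of two, $h$. Round $\max\{h,n^{-1/(d+1)}\}$ up to a power of two, $h'$. Either $h'=h$ or $h'\le2n^{-1/(d+1)}$, so
$$h^{-d-2}\le m^2,\qquad h'^2h^{-d-2}\le4m^2h^2.\tag{13}$$
Use the cubes of side $h$ as bins. By (1), we can take $\eta=(1+b)\Lambda h/2$.

Reserve $m_1=\lfloor m/2\rfloor$ examples from each sample for PS-G, with $r=1$. The remaining $n_1\ge n/2$ target examples form a pilot sample. For bin $j$, let $N$ be the pilot count in the dyadic cube of side $h'$ that contains it. Define
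$$k=n_1h'^d,\qquad\hat q_j=N/k+h',\qquad\bar q_j=q_j/h^d .$$
Since $k\ge1/(2h')$, we have $\hat q_j\ge\max\{h',(N+1)/(2k)\}$. The Lipschitz condition gives $|\bar q_j-\mathbb EN/k|\le\Lambda h'$. So (5) yields
$$\mathbb E\frac{(\hat q_j-\bar q_j)^2}{\hat q_j}\le\frac Ck+Ch'\le Ch',\qquad\mathbb E\Big(\frac{\bar q_j}{\hat q_j}\Big)^2\le C.\tag{14}$$

Set $\omega_j=2/(m_1h^d\hat q_j)$ and $\gamma_j=(h'/h)\omega_j$. Then $\omega_j\nu_j=\bar q_j/\hat q_j$, and
$$\sum_j\frac{(1-\omega_j\nu_j)^2}{4\gamma_j}=\frac{m_1h}{8h'}\sum_jh^d\,\frac{(\hat q_j-\bar q_j)^2}{\hat q_j}.$$
By (14) and Markov's inequality, this sum is at most $\beta:=Cmh$ with probability at least $1-\delta/2$.

By (13), $\Gamma\le1+C/(mh^{d+1})\le Cmh$ always. So we may take $t=c/D$, where $D=\sqrt m+mh$. Applying Theorem 4(a) conditionally on the pilot sample shows that the algorithm is PAC.

On a null instance, (13) and (14) give
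$$\mathbb E\mathcal V\le Cm+C(h'/h)^2h^{-d}\le CD^2 .$$
Thus $\mathcal V\le CD^2$ with probability at least $0.9$. Theorem 4(b) now bounds the price by $\eta+CD/m\le C(m^{-1/2}+h)$.

**Lower bound.** The two-point argument in A.4 uses uniform covariate densities, so it gives the term $m^{-1/2}$.

For the other terms we use Lemma 2 with $\phi=1/2$ and $\rho(x)=8(x_1-1/2)_+$, placing the blocks in $[0,1/2]^d$. A bump on a cube of side $h$ is the sup-norm distance to the complement of that cube, so $\pi\asymp h^{d+1}$.

*The term $h_1$.* Take $g_i=0$, $J=1$, and $I\asymp h^{-d}$ pairs of cubes. Then $IJv^2\le Cm^2h^{d+2}$. So $h=ch_1$ satisfies (3), and $\Theta\asymp h_1$.

*The term $h_2$.* We may assume $h_2\ge h_1$, which is equivalent to $h_2\le h':=n^{-1/(d+1)}$. Let the blocks be $I\asymp h'^{-d}$ cubes of side $h'$. On each, let $g_i$ be the distance to the complement of the block, truncated at $h'/4$. Then $\sigma\le h'^{d+1}=1/n$ and $I\sigma\le1$.

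The mask equals $h'/4$ on the central cube of side $h'/2$. Place $2J\asymp(h'/h)^d$ bumps of side $h=ch_2$ in that cube. Then
$$v\le Cmh^{d+2}/h',\qquad IJv^2\le Cm^2h^{d+4}/h'^2 .$$
Since $m^2h_2^{d+4}=h'^2$, condition (3) holds for small $c$, and $\Theta\asymp h_2$.

In both constructions, $I\ge8\ell$ and $\Theta\le\varepsilon$ for large $m$. The functions $p$ and $q$ are $8$-Lipschitz, and normalizing divides them by $\int q\ge1$. So all the instances lie in $\mathcal L(d,\Lambda,b)$, and Lemma 2 applies. $\square$

### A.6 Proof of Theorem 3

Take the null instance in which $x$ and $y$ are independent and uniform, so that $L_Q(C_\tau)=\tau$ for $\tau\in[0,1]$. Let $\zeta=c\sqrt{K/m}\le1$.

**The box is wide.** Fix $j$. Lower the source mass of $B_j$ to $1/((1+\zeta)K)$, and spread the difference equally over the other bins. The new instance is in $\mathcal A(K,0,2)$ and has IW $1+\zeta$ on $B_j$. Its $\chi^2$ divergence from the null instance is at most $2\zeta^2/K$ per source example. For small $c$, the two data laws are therefore within total variation distance $0.01$.

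It follows that under the null instance, with probability at least $0.98$, every $x_i\in B_j$ has $\overline w_i\ge1+\zeta$. Let $\mathcal I=\{i:\overline w_i\ge1+\zeta\}$. Each bin count has second moment at most $2(m/K)^2$, so Cauchy–Schwarz gives $\mathbb E(m-|\mathcal I|)\le0.2m$. Hence, with probability at least $0.72$, we have both $|\mathcal I|\ge m/4$ and $(1,\dots,1)\in\mathcal W$.

**The width lowers the threshold.** Condition on covariates and a box with these two properties. Put $\tau=\varepsilon(1-\zeta/32)$ and $e_i=\mathbb 1(y_i<\tau)$. The vector with entries $w_i=1+\zeta e_i\mathbb 1(i\in\mathcal I)$ lies in $\mathcal W$. The sum
$$Z=\sum_i\mathbb 1(V_i\le w_i/b)(e_i-\varepsilon)$$
has independent terms, and
$$b\,\mathbb EZ=m(\tau-\varepsilon)+|\mathcal I|\zeta\tau(1-\varepsilon)\ge\frac{m\varepsilon\zeta}{32},\qquad\mathrm{Var}\,Z\le\frac{4m\varepsilon}b .$$
By Chebyshev's inequality, $\mathbb P[Z\le0]\le C'b/(K\varepsilon)$. This is at most $0.2$ if the constant in the theorem is large enough.

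When $Z>0$, the sample accepted by $w$ has empirical error above $\varepsilon$, at $\tau$ and at every larger threshold. For $\delta_C<1/2$, the Clopper–Pearson upper bound is at least the empirical error. Hence $\hat\tau\le\tau$ with probability at least $0.72\cdot0.8>1/2$, and the price is at least $\varepsilon\zeta/32$. $\square$
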